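# The Limits of Collective Robustness: An Efficient Attack That Matches Locality-Based Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

A node classifier derives many predictions from one graph, so an adversary who wants to change many of them must do so with one perturbation. Collective certificates turn this constraint into guarantees for models with small receptive fields. Could other models do much better, by making attacks on different predictions conflict or by making joint attacks hard to compute? For inputs with independent coordinates, we show that they cannot. Suppose that two random inputs differ in $M$ coordinates and $S$ predictions on average. We give a polynomial-time, label-only attack on an arbitrary classifier that changes $k$ predictions by modifying $O(k+k^{3/2}\sqrt M/S)+\tilde O(\sqrt M)$ coordinates, for any $k$ up to a constant fraction of $S$. It succeeds on nearly all inputs. A simple local classifier, certified by the method of Schuchardt et al. (2021), matches the first two terms. For $N$ nodes with $D$ uniform attribute bits each and balanced predictions, the best achievable budget against changing an $\alpha$-fraction of the predictions is therefore $\Theta(\alpha N(1+\sqrt{\alpha D}))$.

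## 1 Introduction

Small changes to a graph, image or document can alter a model's predictions. In node classification, segmentation and tagging, there are many predictions per input. The natural measure of robustness is then the budget needed to change a given number of them at once.

Schuchardt et al. (2021) introduced certificates for this *collective* robustness. They combine single-node certificates with the receptive fields of a graph neural network, and certify far larger budgets than are possible node by node (Bojchevski et al., 2020). Later work covers softly local models (Schuchardt et al., 2023) and node injection (Lai et al., 2024). These methods bound the robustness of a given model from below.

We ask how much collective robustness is possible at all. Schuchardt et al. (2021) identify two obstacles for an adversary. Attacks on different nodes can be *mutually exclusive*, and they compete for a *shared budget*. Their certificate rests on the second obstacle, and its tightness theorem compares it only with certificates that use the same information. This leaves room for much more robust models. A global model might be designed so that changing one prediction restores another. It might also make every joint attack computationally infeasible.

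For one prediction, the corresponding questions are settled by concentration of measure (Gilmer et al., 2018; Fawzi et al., 2018; Diochnos et al., 2018) and its algorithmic versions (Etesami et al., 2020; Beigi et al., 2025). These algorithms move an input into a target set in time polynomial in the inverse of its probability. A target that prescribes $k$ labels can have probability $2^{-k}$. Simultaneous attacks have been studied for particular model families (Perdomo & Singer, 2019) and empirically (Fort, 2023). We know of no published result that determines the optimal number of modifications for arbitrary multi-output classifiers.

We determine this number up to a constant factor and an additive $\tilde O(\sqrt M)$ term. Our attack has two parts. First, it reveals most of the input in an order that keeps many predictions undecided. Second, it resamples the remaining input only along the few directions that matter to those predictions. Its progress is a sum of orthogonal martingale increments, so later steps cannot cancel earlier ones in expectation. We show that:

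- Every classifier on a product distribution admits a polynomial-time collective attack with an explicit budget (Theorem 1). This covers sparse graphs, edge insertions and adversary-controlled nodes.
- A local classifier with the certificate of Schuchardt et al. (2021) matches this budget (Theorem 2). Neither mutual exclusivity nor computational hardness improves the optimum by more than a constant factor.
- For high-dimensional attributes, that certificate can be optimal at only one scale of receptive field (Proposition 1).

## 2 Preliminaries

**Data and models.** An input $x$ has $d$ coordinates with values in finite alphabets. It is drawn from a known product distribution $\mu=\mu_1\otimes\dots\otimes\mu_d$. A classifier $f=(f_1,\dots,f_N)$ is any function that assigns $N$ labels to each input. Let $\operatorname{dist}$ denote Hamming distance. For independent $x,x'\sim\mu$, define

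$$M=\mathbb E\operatorname{dist}(x,x'),\qquad S=\mathbb E\operatorname{dist}(f(x),f(x')).$$

Some dependence on $S$ is necessary, because constant classifiers cannot be attacked. Balanced binary predictions give $S=N/2$. In general, $S\ge\sum_n(1-\max_y\Pr[f_n=y])$. Hence $S\ge\gamma N$ whenever $f$ beats the accuracy of every constant labeling by $\gamma$.

Throughout, $c,C>0$ are absolute constants that may change from line to line.

**Collective threat model.** The *collective radius* is

$$r_k(x)=\min\{\operatorname{dist}(x,x'):\operatorname{dist}(f(x),f(x'))\ge k\}.$$

For an attributed graph, we can take the entries of the attribute and adjacency matrices as coordinates. The budget then counts additions and deletions, and $M$ is at most twice the expected number of nonzero entries. Alternatively, one coordinate can hold all attributes and outgoing edges of a node. The budget then counts adversary-controlled nodes. Our adversary accesses $f$ only by querying its labels.

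**Local predictions.** Suppose that $f_n$ depends only on the coordinates in a set $F_n$. Suppose also that a base certificate shows that fewer than $p_n(x)$ modifications cannot change $f_n(x)$. For a single budget, the integer program of Schuchardt et al. (2021) yields the *certified radius*

$$\underline r_k(x)=\min\Big\{\sum_i\beta_i\ :\ \beta\in\mathbb N_0^d,\ \ \sum_{i\in F_n}\beta_i\ge p_n(x)\text{ for at least $k$ indices }n\Big\}\ \le\ r_k(x).\tag{1}$$

## 3 Keeping predictions undecided

Before constructing the attack, we reduce the number of coordinates that it has to handle.

**Reduction to uniform bits.** Given $x\sim\mu$, draw an independent $y\sim\mu$ and uniform signs $s\in\{\pm1\}^d$. Set $x_i^{s_i}=x_i$ and $x_i^{-s_i}=y_i$. Then $x^+$ and $x^-$ are independent samples from $\mu$, and they are independent of $s$. Every sign vector $s'$ selects an input $x^{s'}$, with $x^s=x$. Only the $m$ coordinates with $x_i^+\ne x_i^-$ matter, and $\mathbb Em=M$.

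Next, draw uniformly random maps $\chi_n$ from labels to $\{0,1\}$. Define $h:\{\pm1\}^m\to\{0,1\}^N$ by $h_n(s')=\chi_n(f_n(x^{s'}))$. Write $S(h)=\mathbb E\operatorname{dist}(h(s'),h(s''))$ for independent uniform $s',s''$.

The inputs $x^{s'}$ and $x^{-s'}$ are independent samples from $\mu$. The triangle inequality through $x^{s''}$ therefore gives $\mathbb E\operatorname{dist}(f(x^{s'}),f(x^{s''}))\ge S/2$. Each disagreement survives $\chi_n$ with probability $1/2$, so

$$\mathbb E\,S(h)\ge S/4.\tag{2}$$

**Revealing the input.** A *restriction* $\rho$ fixes some bits and leaves $m(\rho)$ bits free. For a free bit $i$, let

$$g_n(\rho)=\mathbb E[h_n\mid\rho],\qquad a_{n,i}(\rho)=\mathbb E[h_ns_i\mid\rho],\qquad S(\rho)=2\sum_nv(g_n(\rho)),$$

where $v(g)=g(1-g)$. Thus $S(\rho)$ is the expected number of disagreements between two random completions of $\rho$. Revealing bit $i$ changes $g_n$ by $\pm a_{n,i}$. Bessel's inequality gives $\sum_ia_{n,i}^2\le v(g_n)$.

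A *revealing procedure* reads bits of a uniform $s$ one at a time. Its choices depend only on the bits already read and on independent randomness. The unread bits therefore remain uniform.

**Lemma 1.** *For every $h:\{\pm1\}^m\to\{0,1\}^N$, $T\ge0$ and $\gamma\in(0,1)$, there is a revealing procedure whose final restriction satisfies*

$$\mathbb E\,S(\rho)\ge c\,e^{-T/2}S(h),\qquad \mathbb E\,m(\rho)\le e^{-T}m+C\,\mathbb E\,S(\rho).\tag{3}$$

*It can be simulated from queries to $h$, with error probability at most $\gamma$, in time $\operatorname{poly}(m,N,e^T,\log(1/\gamma))$.*

The proof is in Appendix A. The lemma says that the uncertainty in the predictions decays at only half the rate of the number of free bits. A random order does not achieve this: for $h_n(s)=\mathbf 1[s_n=1]$, both decay like $e^{-T}$. Our procedure postpones bits that would move some prediction too much, at a cost of $O(1)$ free bits per undecided prediction.

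The lemma is related to "it ain't over till it's over" theorems (Mossel et al., 2010; Eldan et al., 2023), which concern one function with small influences. We borrow their pathwise viewpoint (see also Eldan & Gross, 2022), and we use a truncation of the isoperimetric potential of Bobkov (1997).

## 4 Collective attack

We first review what simple attacks achieve. We then construct a random path along which many predictions change, and extract from it an attack with a hard budget.

**Naïve attacks.** Attacking the predictions one after another gives no guarantee, because each attack may undo the previous ones. Resampling a random $k/S$-fraction of the coordinates changes at least $k$ predictions in expectation. Its expected cost is $kM/S$, which is linear in $M$.

**Resampling few directions.** We represent the free bits as signs of Gaussian variables and process them in blocks. In each block, we estimate the vectors $(a_{n,i})_i$ of a random selection of undecided predictions. We rotate the Gaussian vector towards an independent copy inside their span, and leave the orthogonal complement unchanged.

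**Lemma 2.** *For every $h:\{\pm1\}^m\to\{0,1\}^N$ there is a random path $z:[0,\pi/2]\to\mathbb R^m$ such that, with $s(\varphi)=\operatorname{sign}z(\varphi)$:*

1. *Each $z(\varphi)$ is standard Gaussian. The path is $Z$-Lipschitz for a random $Z$ with $\mathbb EZ^2\le2m$.*
2. *$\mathbb E\operatorname{dist}\big(h(s(0)),h(s(\pi/2))\big)\ge S(h)/20$.*
3. *$\mathbb E\operatorname{dist}(s(\varphi),s(\varphi'))\le|\varphi-\varphi'|\sqrt{m\,S(h)}$ for all $\varphi,\varphi'$.*
4. *Given any $\theta\in[0,\pi/2]$ and a uniform $s$, a path with this law and with $s(\theta)=s$ can be sampled from queries to $h$ in time $\operatorname{poly}(m,N)$.*

The proof is in Appendix B. Gaussian rotations are a classical tool for isoperimetry (see Kindler et al., 2018). Using random restrictions to produce large linear coefficients follows Eldan et al. (2022). Here the rotation is confined to adaptively chosen subspaces, which keeps the path short.

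Lemma 2 changes predictions at a price of $O(\sqrt{m/S(h)})$ modifications each. Applying Lemma 1 first, with $e^{-T/2}$ of order $k/S$, lowers this price to $O(1+\sqrt{kM}/S)$. Every point of the resulting path has distribution exactly $\mu$.

**From expected to hard budgets.** A short path whose endpoints have very different predictions contains a short segment that changes $2k$ of them. By part 4 of Lemma 2, we can place the given input anywhere on the path. It starts such a segment with inverse-polynomial probability. This is large enough for the algorithm of Etesami et al. (2020) to move almost any input to a starting point.

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Let $\mu$ be a product distribution with $M\ge1$, let $f$ be any classifier, and let $1\le k\le S/C$ and $0<\delta<1/2$. Given $\mu,S,k,\delta$, label access to $f$, and $x\sim\mu$, the algorithm returns with probability at least $1-\delta$ an input $x'$ such that $\operatorname{dist}(f(x),f(x'))\ge k$ and*

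$$\operatorname{dist}(x,x')\le C\Big(k+\frac{k^{3/2}\sqrt M}{S}+\sqrt M\,\log^{3/2}\frac{dN}{\delta}\Big).\tag{4}$$

*Its running time is polynomial in $d$, $N$, $1/\delta$ and the sizes of the input and label alphabets. Any lower bound on $S$ may be used in place of $S$.*

The proof is in Appendix C. In particular, the right-hand side of (4) bounds $r_k(x)$, and hence every sound certified radius, on all but a $\delta$-fraction of inputs.

**Time complexity.** We count evaluations of $f$, real arithmetic operations and draws from standard distributions at unit cost. The exponent of the polynomial does not depend on $k$ or on the budget. Both the exponent and the constants are large, and we do not propose the attack for practical use.

**Limitations.** The coordinates must be independent. For latent-variable models such as stochastic block models, Theorem 1 applies conditionally on the latent variables, with the conditional values of $M$ and $S$. It says little if the predictions are nearly determined by those variables. The attack uses both additions and deletions and does not respect additional per-node budgets. Like the certificate (1), it concerns changed predictions rather than errors. Finally, the optimality shown next is over all classifiers with given $M$, $N$ and $S$. It does not assert that an optimally robust classifier is accurate on a particular task.

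## 5 Evaluation of local certificates

**Setup.** We compare the certificate (1) with Theorem 1 analytically. There are $N$ nodes, each with $D$ independent uniform attribute bits, and all predictions are binary and balanced. Thus $d=ND$, $M=ND/2$ and $S=N/2$. Proofs are in Appendix D.

**Tightness.** Split the nodes into $k$ fixed clusters. Each node predicts a signed majority of the attributes in its cluster, using its own sign pattern. When $D$ is small, each node instead reads a single bit of its own.

**Theorem 2.** *For all $D\ge1$ and $1\le k\le N$, there is a balanced classifier whose receptive fields contain at most $\lceil N/k\rceil$ nodes, and whose exact base certificates can be computed in linear time, such that*

$$\Pr\Big[\underline r_k(x)\ge\max\Big\{k,\ \frac{k^{3/2}}{800}\sqrt{\frac DN}\Big\}\Big]\ge1-4^{-k}.$$

The last term of (4) is dominated by the second when $\delta$ is constant and $k\ge N^{2/3}\log(ND)$. The two theorems then match.

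**Corollary 1.** *Let $N^{2/3}\log(ND)\le k\le N/C$. The largest median collective radius of any balanced classifier is*

$$\Theta\big(k+k^{3/2}\sqrt{D/N}\big).$$

*A local classifier attains this order with the certificate (1). No classifier exceeds it, even against polynomial-time, label-only adversaries.*

**Size of the receptive fields.** The construction uses receptive fields of about $d/k$ bits. With smaller fields, each prediction is cheaper to attack. With larger fields, each modification counts against too many base certificates.

**Proposition 1.** *Suppose that every receptive field of a balanced classifier contains $b$ bits, and let $k\le N/C$. For any sound base certificates, with probability at least $1-\delta$,*

$$\underline r_k(x)\le C\Big(k+\frac{k^{3/2}\sqrt d}{N}\min\Big\{\sqrt{\frac{bk}{d}},\sqrt{\frac d{bk}}\Big\}+\sqrt{d\log(N/\delta)}\Big).$$

Hence, when the term $k^{3/2}\sqrt{D/N}$ dominates the others, the certificate can be optimal only for $b=\Theta(d/k)$. To protect all but an $\alpha$-fraction of the predictions, each prediction should read the attributes of $\Theta(1/\alpha)$ nodes.

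## 6 Conclusion

We have bounded the collective robustness of every classifier on independent coordinates by an efficient black-box attack. Local classifiers attain the bound, and the certificate of Schuchardt et al. (2021) proves that they do. In this setting, the adversary's need to divide its budget accounts for the optimal collective robustness up to a constant factor.

## A Proof of Lemma 1

### A.1 A truncated isoperimetric potential

Let $I=\phi\circ\Phi^{-1}$, where $\phi$ and $\Phi$ are the standard Gaussian density and distribution function. The function $I$ is concave, is symmetric about $1/2$, vanishes at $0$ and $1$, and satisfies $I''=-1/I$. The ratio $\ell(q)=I(q)/q$ is decreasing, and $\ell(q)^2\sim2\log(1/q)$ as $q\to0$.

For small $\varepsilon>0$, let $u<1/2$ solve $I(u)=\varepsilon$. Then $u=\varepsilon^{1+o(1)}$, so $u\ge\varepsilon^2$. Define

$$\nu_\varepsilon(q)=\frac{(I(q)-\varepsilon)_+}{I(q)^2},$$

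with value $0$ at the endpoints. For $g\le1/2$, define

$$\Psi_\varepsilon(g)=\int_0^{1/2}\min(g,q)\,\nu_\varepsilon(q)\,dq,\qquad Q_\varepsilon(g)=-\varepsilon\,\partial_\varepsilon\Psi_\varepsilon(g)=\varepsilon\int_u^{1/2}\frac{\min(g,q)}{I(q)^2}\,dq.$$

Extend both functions symmetrically to $[0,1]$. Then $\Psi_\varepsilon''=-\nu_\varepsilon$.

**Lemma 3.** *For all sufficiently small $\varepsilon$, the following hold on $[0,1]$:*

1. *$v/8\le\Psi_\varepsilon\le v/\varepsilon$.*
2. *$\nu_\varepsilon$ is $\varepsilon^{-3}$-Lipschitz, and $\nu_\varepsilon\le2\varepsilon^{-3}v$.*
3. *$(I-\varepsilon)_++Q_\varepsilon\le(1+\varepsilon^{1/4})\Psi_\varepsilon$.*

**Proof:** By symmetry, take $g\le1/2$. Part 1 follows from $\nu_\varepsilon\ge1$ on $[1/4,1/2]$ and $\nu_\varepsilon\le1/\varepsilon$ everywhere.

For part 2, note that $\nu_\varepsilon$ is continuous and vanishes outside $[u,1-u]$. On this interval, $|I'|\le I(u)/u\le1/\varepsilon$. The derivative of $(I-\varepsilon)/I^2$ with respect to $I$ has absolute value at most $\varepsilon^{-2}$ there. This gives the Lipschitz bound. The second bound follows from $v\ge u/2\ge\varepsilon^2/2$ on the same interval.

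For part 3, we use $I(g)=\int_0^{1/2}\min(g,q)/I(q)\,dq$. It shows that $R=I-\Psi_\varepsilon$ satisfies

$$0\le R(g)-Q_\varepsilon(g)=\int_0^u\frac{\min(g,q)}{I(q)}\,dq\le\frac{\varepsilon}{\ell(u)^2}.$$

For $g\ge u$, splitting the integral for $Q_\varepsilon$ at $g$ gives

$$\frac{R(g)}\varepsilon\le\frac1{\ell(u)^2}+\frac{\log(g/u)}{\ell(g)^2}+g\int_g^{1/2}\frac{dq}{q^2\ell(q)^2}.\tag{5}$$

The last term is bounded. It tends to zero with $g$, as one sees by splitting the integral at $\sqrt g$.

**Case 1:** $u\le g\le u^{2/3}$. Here $\log(g/u)\le\frac13\log(1/u)$ and $\ell(g)^2\ge(\frac43-o(1))\log(1/u)$. So (5) gives $R\le(\frac14+o(1))\varepsilon\le\varepsilon/2$. Hence $I-\varepsilon+Q_\varepsilon\le I-2R+R=\Psi_\varepsilon$.

**Case 2:** $g\le u$. Here $(I-\varepsilon)_+=0$, and both $Q_\varepsilon$ and $\Psi_\varepsilon$ are proportional to $g$. The claim follows from Case 1 at $g=u$.

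**Case 3:** $g\ge u^{2/3}$. Here $I-\varepsilon+Q_\varepsilon\le\Psi_\varepsilon+2R$. By (5) and part 1,

$$2R/\Psi_\varepsilon\le C\varepsilon u^{-2/3}\log(1/u)=\varepsilon^{1/3-o(1)}\le\varepsilon^{1/4}.\qquad\square$$

### A.2 The revealing procedure

Fix a small absolute constant $\varepsilon_0$ such that Lemma 3 and $40\varepsilon\le\varepsilon^{1/4}$ hold for all $\varepsilon\le\varepsilon_0$. For $0\le t\le T$, set

$$\varepsilon(t)=\varepsilon_0e^{-(T-t)/32},\qquad\eta(t)=\varepsilon(t)^4.$$

Initially and after each reveal, estimate all $a_{n,i}$ from random completions of the current restriction. By Hoeffding's inequality, $C\eta(0)^{-2}\log(2(m+1)N/\gamma)$ completions per stage make all estimates $\hat a_{n,i}$ accurate to within $\eta(0)/4$, except with total probability $\gamma$. We analyze the procedure in which any inaccurate estimate is replaced by the true value. The simulation omits this correction.

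At time $t$, a free bit $i$ is *held* if $\max_n|\hat a_{n,i}|>3\eta(t)/4$. Otherwise it is *exposed*. Each exposed bit is revealed at rate one. Thus an exposed bit has $|a_{n,i}|\le\eta$ for all $n$, and a held bit has $|a_{n,i}|\ge\eta/2$ for some $n$. Between reveals, each held bit becomes exposed at a known time, so the process can be sampled exactly. Let $\rho_t$ be the restriction at time $t$, and return $\rho=\rho_T$.

**Speed of one prediction.** Fix a time, a history and an index $n$. Write $g=g_n$, $Y=\sum_ia_{n,i}s_i$ and $w=\sum_ia_{n,i}^2$, where both sums run over exposed bits. We claim that

$$w\le v(g),\qquad w\le I(g)^2+2\eta.\tag{6}$$

The first bound is Bessel's inequality. The second uses the argument behind the $2/\pi$ theorem of Khot et al. (2007). We may assume $w>0$.

The mean central limit theorem (Goldstein, 2010) states that a sum of independent centered variables $X_i$ with total variance $w$ is within Wasserstein-1 distance $\sum_i\mathbb E|X_i|^3/w$ of $\mathcal N(0,w)$. We can therefore couple $Y$ with $Y'\sim\mathcal N(0,w)$ so that $\mathbb E|Y-Y'|\le\eta$. Among events of probability $g$, an upper tail maximizes the integral of $Y'$. Hence

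$$w=\mathbb E[h_nY]\le\sqrt w\,I(g)+\eta\le\tfrac12w+\tfrac12I(g)^2+\eta,$$

which proves (6).

**Drift of the potential.** By Taylor's theorem, (6) and part 2 of Lemma 3, reveals contribute at least

$$-\tfrac12w\big(\nu_\varepsilon(g)+\eta\varepsilon^{-3}\big)\ \ge\ -\tfrac12\big[(I(g)-\varepsilon)_++5\varepsilon v(g)\big]$$

to the drift of $\Psi_{\varepsilon(t)}(g_n(\rho_t))$. The change in $\varepsilon(t)$ contributes $-Q_\varepsilon(g)/32\ge-Q_\varepsilon(g)/2$. By parts 1 and 3 of Lemma 3, the total drift is at least $-(\frac12+\varepsilon^{1/4})\Psi_\varepsilon(g)$.

Thus $\psi(t)=\mathbb E\sum_n\Psi_{\varepsilon(t)}(g_n(\rho_t))$ satisfies $\psi'\ge-(\frac12+\varepsilon(t)^{1/4})\psi$ almost everywhere. Since $\int_0^T\varepsilon(t)^{1/4}dt\le128\varepsilon_0^{1/4}$, we get $\psi(T)\ge ce^{-(T-t)/2}\psi(t)$. Apply the upper bound in part 1 of Lemma 3 at time $T$, where $\varepsilon=\varepsilon_0$, and the lower bound at time $t$. This gives

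$$\mathbb E\,S(\rho_T)\ge c\,e^{-(T-t)/2}\,\mathbb E\,S(\rho_t)\qquad(0\le t\le T).\tag{7}$$

The case $t=0$ is the first inequality in (3).

**Number of free bits.** At most $(4/\eta^2)\sum_{n,i}a_{n,i}^2\le2S(\rho_t)/\eta^2$ bits are held at time $t$. Since $\eta(t)^{-2}=\varepsilon_0^{-8}e^{(T-t)/4}$, inequality (7) yields

$$\frac d{dt}\mathbb E\,m(\rho_t)\le-\mathbb E\,m(\rho_t)+Ce^{3(T-t)/4}\,\mathbb E\,S(\rho_T).$$

Integrating gives

$$\mathbb E\,m(\rho_T)\le e^{-T}m+C\,\mathbb E\,S(\rho_T)\int_0^Te^{-(T-t)/4}dt,$$

which is the second inequality in (3). $\square$

## B Proof of Lemma 2

**Construction.** Draw independent rate-one exponential times $\tau_1,\dots,\tau_m$ and a uniform offset $t_0\in[0,1]$. Define blocks

$$B_{-1}=\{i:\tau_i\le t_0\},\qquad B_j=\{i:t_0+j<\tau_i\le t_0+j+1\}\quad(j\ge0).$$

Draw independent standard Gaussian vectors $\xi,\zeta\in\mathbb R^m$, and write $\xi_j,\zeta_j$ for their restrictions to $B_j$. We process the nonempty blocks in order. On $B_j$, set

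$$z(\varphi)|_{B_j}=(\mathrm{Id}-P_j)\xi_j+P_j(\xi_j\cos\varphi+\zeta_j\sin\varphi).\tag{8}$$

Here $P_{-1}=0$. For $j\ge0$, let $\rho^j$ fix all earlier blocks to their values in $s(0)$, and let $a_n^j=(a_{n,i}(\rho^j))_{i\in B_j}$. The orthogonal projection $P_j$ is chosen as follows.

1. Evaluate $h$ on two fresh random completions of $\rho^j$. Let $U_j$ be the set of outputs on which they disagree. Thus $n\in U_j$ with conditional probability $2v(g_n(\rho^j))$.
2. From $100m$ further completions, compute the empirical estimates $\hat a_n^j$. Their conditional mean squared error in Euclidean norm is at most $|B_j|/(100m)$.
3. Let $P_j$ project onto the span of $\{\hat a_n^j:n\in U_j\}$.

Let $\mathcal F_j$ be generated by the partition into blocks, the Gaussian vectors of the blocks before $j$, and the samples that define the projections up to and including $P_j$.

**Part 1.** Given $\mathcal F_j$, the vector (8) is standard Gaussian for each fixed $\varphi$. By induction over the blocks, so is the restriction of $z(\varphi)$ to all blocks from $j$ onwards. The speed of the path is at most $Z=(\|\xi\|^2+\|\zeta\|^2)^{1/2}$.

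**Part 2.** Fix $n$, and let $v_0=\operatorname{Var}h_n$. Let $\Delta_j$ and $\Delta_j'$ be the increments from $\mathcal F_j$ to $\mathcal F_{j+1}$ of the conditional expectations of $h_n(s(0))$ and $h_n(s(\pi/2))$. Both martingales start at $\mathbb Eh_n$, so

$$\Pr[h_n(s(0))\ne h_n(s(\pi/2))]=\sum_j\mathbb E(\Delta_j-\Delta_j')^2.\tag{9}$$

By part 1, each of these conditional expectations is the average of $h_n$ over uniform completions of the blocks processed so far. Given $\mathcal F_j$, the increment $\Delta_j$ is therefore a function of $\operatorname{sign}\xi_j$, and

$$\mathbb E[\Delta_j\xi_j\mid\mathcal F_j]=\sqrt{2/\pi}\;a_n^j.$$

The increment $\Delta_j'$ is a function of $(\mathrm{Id}-P_j)\xi_j+P_j\zeta_j$, which is conditionally independent of $P_j\xi_j$. Apply Bessel's inequality to the coordinates of $P_j\xi_j$ in an orthonormal basis of the range of $P_j$. This gives

$$\mathbb E[(\Delta_j-\Delta_j')^2\mid\mathcal F_j]\ge\tfrac2\pi\|P_ja_n^j\|^2.\tag{10}$$

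If $n\in U_j$, then $\|P_ja_n^j\|^2\ge\|a_n^j\|^2-\|a_n^j-\hat a_n^j\|^2$. Also, $v(g_n(\rho^j))$ has expectation at most $v_0$ given the partition. Hence

$$\sum_{j\ge0}\mathbb E\|P_ja_n^j\|^2\ge2\sum_{j\ge0}\mathbb E\big[v(g_n(\rho^j))\,\|a_n^j\|^2\big]-\frac{v_0}{50}.\tag{11}$$

To bound the sum on the right, reveal each bit $i$ of $s(0)=\operatorname{sign}\xi$ at time $\tau_i$. Let $g_t$ be the conditional mean of $h_n$ at time $t$, and let $W_t$ be the sum of $a_{n,i}^2$ over the free bits. A bit that is free at time $t_0+j$ lies in $B_j$ with probability $1-e^{-1}$. Averaging over $t_0$ gives

$$\sum_{j\ge0}\mathbb E\big[v(g_n(\rho^j))\,\|a_n^j\|^2\big]=(1-e^{-1})\int_0^\infty\mathbb E[v(g_t)W_t]\,dt.\tag{12}$$

The polynomial $V=v+v^2$ vanishes at $0$ and $1$. It satisfies $V''=-12v$ and $V''''=24$, so

$$\tfrac12\big(V(g+a)+V(g-a)\big)-V(g)=-6v(g)a^2+a^4.$$

Thus $\frac d{dt}\mathbb EV(g_t)\ge-6\,\mathbb E[v(g_t)W_t]$. Since $V(g_0)\ge v_0$ and $g_t$ eventually lies in $\{0,1\}$, the integral in (12) is at least $v_0/6$. Combining (9)–(12),

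$$\Pr[h_n(s(0))\ne h_n(s(\pi/2))]\ge\frac2\pi\Big(\frac{1-e^{-1}}3-\frac1{50}\Big)v_0\ge\frac{v_0}{10}.$$

Summing over $n$ proves part 2, because $S(h)=2\sum_n\operatorname{Var}h_n$.

**Part 3.** Given $\mathcal F_j$, coordinate $i$ of (8) is the inner product of $(\xi_j,\zeta_j)$ with a unit vector that moves at speed $\sqrt{(P_j)_{ii}}$. Two such Gaussian variables have different signs with probability equal to the angle between their unit vectors divided by $\pi$.

We have $\operatorname{tr}P_j\le|U_j|$, $\mathbb E|U_j|\le S(h)$ and $\mathbb E|B_j|\le e^{-j}m$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\operatorname{dist}(s(\varphi),s(\varphi'))\le\frac{|\varphi-\varphi'|}\pi\sum_{j\ge0}\sqrt{e^{-j}m\,S(h)}\le|\varphi-\varphi'|\sqrt{m\,S(h)}.$$

**Part 4.** Given $s$, sample $\xi$ with signs $s$ and independent half-normal magnitudes. Replace $\varphi$ by $\varphi-\theta$ on the right-hand side of (8). Continue to compute $P_j$ from the values of $s(0)$ on the earlier blocks. Then $s(\theta)=s$. The pair $(P_j\xi_j,P_j\zeta_j)$ is invariant in law under rotation, so the conditional law of the path on each block is unchanged. Hence the law of the whole path is unchanged. There are at most $m$ nonempty blocks, and each needs $O(m)$ queries. $\square$

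## C Proof of Theorem 1

**A path of inputs.** Apply the reduction of Section 3. Then apply Lemma 1 with $T$ defined by $ce^{-T/2}S/4=200k$, where $c$ is the constant in (3). The assumption $k\le S/C$ ensures $T\ge0$, and $e^T=O(N^2)$. Write $\bar S=\mathbb ES(\rho)$, with the expectation over all randomness. By (2) and (3),

$$\bar S\ge200k,\qquad\mathbb E\,m(\rho)\le\lambda^2\bar S,\qquad\text{where }\lambda=C\big(1+\sqrt{kM}/S\big).$$

Apply Lemma 2 to the restriction of $h$ to the free bits, and map the resulting sign vectors back to inputs. Let $x_0,\dots,x_G$ be the inputs at the angles $\varphi_l=l\pi/(2G)$, where $G=16d^3N^2$. Let $\Lambda=\sum_{l<G}\operatorname{dist}(x_l,x_{l+1})$. Parts 2 and 3 of Lemma 2 and the Cauchy–Schwarz inequality give

$$\mathbb E\operatorname{dist}(f(x_0),f(x_G))\ge\bar S/20,\qquad\mathbb E\Lambda\le\tfrac\pi2\,\mathbb E\sqrt{m(\rho)S(\rho)}\le2\lambda\bar S.\tag{13}$$

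We claim that, except with probability $1/N$, every step of this path changes at most one coordinate. Let $Z_0=2\sqrt{dN}$. By Markov's inequality, $\Pr[Z>Z_0]\le1/(2N)$. If $Z\le Z_0$, two sign changes in one step require two coordinates of $z(\varphi_l)$ to have absolute value at most $2Z_0/G$. These coordinates are independent standard Gaussians. A union bound gives probability at most $G\cdot\frac{d^2}2\cdot(2Z_0/G)^2=1/(2N)$, which proves the claim.

**A hard budget.** Set $r=\lceil160k\lambda\rceil$. Call an index $l$ *successful* if some $l'$ satisfies

$$\operatorname{dist}(x_l,x_{l'})\le r\quad\text{and}\quad\operatorname{dist}(f(x_l),f(x_{l'}))\ge2k.$$

Suppose that no index is successful and that every step changes at most one coordinate. We can then cut the path into at most $1+\Lambda/r$ segments of length at most $r$. This gives $\operatorname{dist}(f(x_0),f(x_G))\le2k(1+\Lambda/r)$. In all other cases, that distance is at most $N$. Taking expectations and using (13),

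$$\frac{\bar S}{20}\le2k+\frac{\bar S}{40}+1+N\Pr[\text{some index is successful}].$$

Since $\bar S\ge200k$, some index is successful with probability at least $2/N$.

The *basic routine* takes an input $y$, chooses $l$ uniformly, and samples the path with $x_l=y$ using part 4 of Lemma 2. It then checks whether $l$ is successful and, if so, returns a witness $x_{l'}$. For $y\sim\mu$, the law of the path does not depend on $l$. The routine therefore succeeds with probability at least $2p$, where $p=1/(N(G+1))$. Simulating Lemma 1 with $\gamma=p$ leaves a success probability of at least $p$, in polynomial time.

**Amplification.** We use the following theorem of Etesami et al. (2020). Suppose we can sample from a product distribution on $n$ coordinates and test membership in a set $A$ of probability at least $p'$. Then an algorithm running in time polynomial in the input length, $1/p'$ and $1/\delta'$ maps a random input, with probability at least $1-\delta'$, to a point of $A$ by changing $O(\sqrt{n\log(1/(p'\delta'))})$ coordinates.

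All randomness of the basic routine can be drawn in advance as a seed. With probability at least $p/2$, a seed succeeds on a set of inputs of measure at least $p/2$. Draw $\lceil(2/p)\log(3/\delta)\rceil$ seeds, and let $A$ be the set of inputs on which at least one succeeds. Membership in $A$ can be tested in polynomial time. Except with probability $\delta/3$, we have $\mu(A)\ge p/2$.

To obtain a bound in terms of $M$ instead of $d$, we group the coordinates. Call an entry *unusual* if it differs from a fixed most likely value of $\mu_i$. This has probability at most $\Pr[x_i\ne x_i']$ for independent $x_i,x_i'\sim\mu_i$. We can therefore split the coordinates greedily into at most $M+1$ groups, each with at most two unusual entries in expectation.

Let $L=\log(dN/\delta)$, and note that $\log(1/p)=O(L)$. Call an input *typical* if every group has at most $CL$ unusual entries. For large enough $C$, a Chernoff bound and a union bound show that atypical inputs have measure at most $\min\{p/4,\delta/3\}$.

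Apply the cited theorem to the typical points of $A$, with the groups as coordinates, $p'=p/4$ and $\delta'=\delta/3$. With total probability at least $1-\delta$, the input $x$ is typical and we find a typical $y\in A$ that differs from it in $O(\sqrt{ML})$ groups. Two typical inputs differ in $O(L)$ coordinates per group, so $\operatorname{dist}(x,y)=O(\sqrt M\,L^{3/2})$.

Finally, the basic routine supplies $y'$ with $\operatorname{dist}(y,y')\le r$ and $\operatorname{dist}(f(y),f(y'))\ge2k$. At least one of $f(y)$ and $f(y')$ differs from $f(x)$ in $k$ or more predictions. The corresponding input is within distance $r+O(\sqrt M\,L^{3/2})$ of $x$, which proves (4). $\square$

## D Proofs for local certificates

### D.1 Proof of Theorem 2

If each node outputs one of its own bits, then $\underline r_k=k$. It remains to construct a classifier that achieves $r=k^{3/2}\sqrt{D/N}/800$. We then use the better of the two.

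Partition the nodes into $k$ clusters of sizes $1\le N_j\le\lceil N/k\rceil\le2N/k$. In cluster $j$, select an odd number $m_j\ge N_jD/2$ of attribute bits, and write them as $x^{(j)}\in\{\pm1\}^{m_j}$. A node $n$ in this cluster predicts $\operatorname{sign}\langle w_n,x^{(j)}\rangle$, where $w_n\in\{\pm1\}^{m_j}$. This prediction is balanced. Its exact base certificate is

$$p_n=\big(|\langle w_n,x^{(j)}\rangle|+1\big)/2.$$

Choose the vectors $w_n$ independently and uniformly. For every fixed $x$, the values $p_n$ are then independent. Each atom of a sum of $m_j$ uniform signs has probability at most $1/\sqrt{m_j}$. Hence $\Pr[p_n\le t]\le2t/\sqrt{m_j}$ for all $t\ge0$.

Consider an allocation with total budget at most $r$. Round the amount spent in each cluster up to a multiple $t_j$ of $r/k$. Then $\sum_jt_j\le2r$, and there are at most $\binom{3k}k\le8^k$ rounded allocations. For each of them, the expected number of lost base certificates is at most

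$$\sum_j\frac{2N_jt_j}{\sqrt{m_j}}\le8r\sqrt{\frac N{kD}}=\frac k{100}.$$

By independence, at least $k$ are lost with probability at most $(k/100)^k/k!\le(e/100)^k$. A union bound gives $\Pr[\underline r_k\le r]\le(8e/100)^k\le4^{-k}$. Averaging over $x$ shows that some fixed choice of the $w_n$ satisfies this bound for random $x$. $\square$

### D.2 Proof of Proposition 1

Stronger base certificates can only increase $\underline r_k$. We may therefore take $p_n(x)$ to be the exact distance from $x$ to the opposite class of $f_n$. Changing $x$ changes $p_n$ by at most the number of modified bits in $F_n$. By (1), $\underline r_k$ is then $1$-Lipschitz.

Harper's (1966) theorem states that a subset of the cube that is at least as large as a Hamming ball has neighborhoods at least as large as those of the ball. Applied to either class of $f_n$, it gives

$$\Pr[p_n\le t]\ge c\min\{1,t/\sqrt b\}\qquad\text{for integers }t\ge1.$$

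For $t=\lceil Ck\sqrt b/N\rceil$ and $k/N$ sufficiently small, we have $t\le b$, and this probability is at least $3k/N$. Hence, with probability at least $k/N$, at least $2k$ predictions have $p_n\le t$.

On this event, there are two ways to remove $k$ base certificates. We can select $t$ bits in each of $k$ such receptive fields, at cost at most $kt$. We can also select a uniformly random set of $\min\{d,\lceil8td/b\rceil\}$ bits. By Chebyshev's inequality, it meets each field in at least $t$ bits with probability at least $1/2$. So some set of this size removes at least $k$ of the $2k$ certificates. Therefore

$$\Pr\big[\underline r_k\le Ct\min\{k,d/b\}\big]\ge k/N.$$

By the bounded differences inequality, adding $C\sqrt{d\log(N/\delta)}$ to the threshold raises this probability to $1-\delta$. Substituting $t\le1+Ck\sqrt b/N$ gives the stated bound. $\square$
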